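# Asymmetric Codebooks Beyond the I.I.D. Case: Capacity and the Rate–Privacy Region of Exchangeable Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In communication with asymmetric codebooks, the decoder holds only a randomly perturbed copy of the encoder's codebook. When the codebook entries are i.i.d., the capacity is known to be $\max_{p(x)}I(U;Y)$, where $X$, $U$ and $Y$ denote a codebook entry, its perturbed version and the channel output. We replace the i.i.d. assumption by exchangeability of the codewords. For all memoryless channels and perturbations on finite alphabets, we give a single-letter characterization of the trade-off among the rate, the equivocation of the codebook, and the distortion with which the codebook can be estimated. In particular, the capacity is $\max_{p(x)}\min\{I(X;U),I(X;Y)\}$, which can exceed the i.i.d. capacity by an arbitrarily large factor. We prove a strong converse for this capacity, and a capacity formula for channels and perturbations with arbitrary memory within a codeword. In the binary symmetric case, the gap to the Shannon capacity vanishes whenever the perturbation is no noisier than the channel.

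## I. Introduction

We study a communication system in which the receiver decodes with a noisy copy of the transmitter's codebook. Altuğ, Mıhçak, Özyeşil and Monga [1] proposed this system as a model of robust signal hashing. The codewords are the signals of a content owner, and the perturbed codewords are hash values given to a search company. The company must recognize a distorted signal from the hash values, while learning little about the signals themselves.

The main theorem of [1] states that the capacity is $\max_{p(x)}I(U;Y)$ when all codebook entries are i.i.d. Codewords with memory and perturbations with memory are left there for future work. Tunç, Altuğ, Kozat and Mıhçak [2] later required that every estimate of a codeword from its hash have distortion at least $\alpha$, and allowed the perturbation to be designed. Their capacity is again a maximum of $I(U;Y)$, and their entries are again i.i.d.

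We show that the i.i.d. assumption is costly, and determine what is gained by dropping it. We require only that the law of the codebook be invariant under reordering of the codewords. The gain comes from drawing the codewords around a public collection of centres. This collection is just large enough that a hash value, and separately a channel output, has nearly the entropy it would have for i.i.d. codewords. The two together have a smaller entropy than in the i.i.d. case, and so their mutual information is larger.

We next relate the problem to other formulations. The i.i.d. model is also the biometric identification model of Willems et al. [3]. For that model and its variants, storage constraints [4], strong converses and second-order rates [5], and privacy leakage [6] have been analyzed with a given memoryless source. Merhav [7] allows a given hidden Markov source and constructs a universal decoder. These works do not optimize over codeword laws with memory. The idea of altering content to make it easier to identify appears in active content fingerprinting [8], where a given content is modified before use. Recovering the order of a shuffled noisy codebook is the subject of bee identification [9] and database matching [10]. Finally, the expression $\max\min\{I(X;U),I(X;Y)\}$ is the classical compound channel capacity [11]. To our knowledge, neither its role in the present problem nor the region of Theorem 3.1 has been established before.

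Several of our tools are borrowed. The achievability proof uses superposition coding and Wyner's soft covering argument, in the form given by Cuff [12]. The application of Fano's inequality to a whole permutation follows [10]. Conditioning on all coordinates but one is the device behind the erasure entropy of Verdú and Weissman [13]. Section IV-A uses the information spectrum method of Verdú and Han [14].

**Main Results:** All alphabets are finite. Unless stated otherwise, the channel and the perturbation are memoryless and the codebook is exchangeable.

(i) We determine all achievable triples of rate, equivocation and estimation distortion (Theorem 3.1). No ordering between the channel and the perturbation is assumed.

(ii) In the capacity formulas of both [1] and [2], $I(U;Y)$ is replaced by $\min\{I(X;U),I(X;Y)\}$, with no loss in the security level of [2] (Corollary 3.1).

(iii) We evaluate the region in the binary symmetric case (Theorem 3.4).

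(iv) Without privacy constraints, we prove a strong converse. We also give a capacity formula for arbitrary memory within a codeword, provided that different codewords are perturbed independently (Theorem 4.1).

(v) We determine the rate–equivocation region when even exchangeability is dropped (Theorem 4.2).

Section II formulates the problem. Section III states the main theorem, proves its two parts in Sections III-A and III-B, and treats the binary symmetric case in Section III-C. Section IV contains the extensions, and Section V concludes. The lemmas are proved in the appendices.

## II. Notation and Problem Statement

### A. Notation

Random variables are written in upper case and their values in lower case. Vectors of length $n$ are in boldface, and logarithms are to base 2. Given a single-letter probability mass function (p.m.f.) $p$, expressions such as $p(\mathbf u)$ and $p(\mathbf u|\mathbf s)$ refer to its $n$-fold product. Other laws of vectors are denoted by $P$. For $a,b\in[0,1]$, $H(a)$ is the binary entropy and $a*b=a(1-b)+b(1-a)$.

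### B. Problem Statement

Fix finite alphabets $\mathcal X,\mathcal U,\mathcal Y$, a memoryless communication channel $p(y|x)$, a perturbation $p(u|x)$, and a distortion function $d:\mathcal X\times\mathcal X\to[0,d_{\max}]$.

*Definition 2.1:* An $(M,n)$ *asymmetric code* consists of:

(i) a random encoder codebook $\mathcal C_X\in\mathcal X^{M\times n}$ with rows $\mathbf X(1),\dots,\mathbf X(M)$, whose law is chosen by the designer and is public;

(ii) a decoder codebook $\mathcal C_U$ with rows $\mathbf U(1),\dots,\mathbf U(M)$, obtained by passing the entries of $\mathcal C_X$ independently through $p(u|x)$;

(iii) a decoding function $g:\mathcal Y^n\times\mathcal U^{M\times n}\to\{0,1,\dots,M\}$.

The code is *exchangeable* if permuting the rows of $\mathcal C_X$ leaves its law unchanged. It has *independent codewords* if the rows are independent with a common, arbitrary law on $\mathcal X^n$.

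The message $W$ is uniform on $\{1,\dots,M\}$ and independent of the codebooks. The row $\mathbf X(W)$ is sent over the channel, whose noise is independent of everything else, and $\mathbf Y$ is received. We use three performance measures.

- *Probability of error:*
$$P_e^{(n)}\triangleq\Pr\big(g(\mathbf Y,\mathcal C_U)\ne W\big).$$
- *Equivocation:*
$$\Delta_n\triangleq\frac1{nM}H(\mathcal C_X|\mathcal C_U).$$
- *Estimation distortion:*
$$\alpha_n\triangleq\frac1{nM}\sum_{m=1}^M\sum_{i=1}^n\ \min_{\pi:\,\mathcal U^{M\times n}\to\mathcal X}E\,d\big(\pi(\mathcal C_U),X_i(m)\big).$$

*Remark 2.1:*

(i) Exchangeable codes include the i.i.d. codes of [1], all codes with independent codewords, and any codebook whose rows have been secretly and uniformly shuffled. The condition says that the public law does not reveal which codeword carries which message. Without it, the law could be a point mass, which would give $\mathcal C_X$ to the decoder. We return to unrestricted laws in Section IV-B.

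(ii) The error probability is averaged over both codebooks, as in the random coding analyses of [1], [2].

(iii) For independent codewords, $\Delta_n$ and $\alpha_n$ can be computed from a single pair $(\mathbf X(1),\mathbf U(1))$. The condition $\alpha_n\ge\alpha$ is then the $\alpha$-security of [2].

## III. Discrete-Memoryless Channel With Asymmetric Codebooks, Exchangeable Case

We first define the operational and information regions, and then show that they coincide.

*Definition 3.1:* A nonnegative triple $(R,\Delta,\alpha)$ is *achievable* if there are exchangeable $(M_n,n)$ codes with $P_e^{(n)}\to0$ and
$$\liminf_n \tfrac1n\log M_n\ge R,\qquad \liminf_n\Delta_n\ge\Delta,\qquad\liminf_n\alpha_n\ge\alpha .$$
The *operational region* is the closure of the set of achievable triples.

*Definition 3.2:* Let $S$ be a finite random variable and let $(S,X,U,Y)\sim p(s,x)p(u|x)p(y|x)$. Put
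$$\rho\triangleq\max\{I(S;U),I(S;Y)\},\qquad G\triangleq I(S;U,Y)-\rho,\qquad L\triangleq I(S;X)-\rho,\tag{1}$$
and $\alpha(X|U)\triangleq\min_{\pi:\mathcal U\to\mathcal X}E\,d(\pi(U),X)$. The *information region* $\mathcal R$ is the set of nonnegative triples that satisfy, for some $p(s,x)$,
$$R\le I(U;Y)+G,\qquad \Delta\le H(X|U)-L,\qquad \alpha\le\alpha(X|U).\tag{2}$$

*Remark 3.1:* Relative to an i.i.d. codebook, $G$ is the gain in rate and $L$ is the loss in equivocation. Data processing gives $0\le G\le L\le H(X|U)$, and the chain rule gives
$$I(U;Y)+G=\min\{I(U,S;Y),\,I(Y,S;U)\}.\tag{3}$$
By the support lemma [15, App. C], an alphabet of size $|\mathcal X|+3$ for $S$ suffices to preserve $p(x)$, $H(X|S)$, $H(U|S)$, $H(Y|S)$ and $H(U,Y|S)$. Hence $\mathcal R$ is compact, and so is its union over all perturbations $p(u|x)$ with alphabet $\mathcal U$.

*Theorem 3.1:* (Coding Theorem for Exchangeable Asymmetric Codebooks) For every memoryless channel and perturbation on finite alphabets, the operational region equals $\mathcal R$. Codes with independent codewords suffice to attain it.

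*Corollary 3.1:* In the same setting, the largest rate at security level $\alpha$, with no constraint on the equivocation, is
$$C(\alpha)=\max_{p(x):\ \alpha(X|U)\ge\alpha}\ \min\{I(X;U),I(X;Y)\},\tag{4}$$
whenever the constraint is feasible. In particular, the capacity is
$$C=\max_{p(x)}\min\{I(X;U),I(X;Y)\}.\tag{5}$$
If the memoryless perturbation may also be designed, with $\mathcal U$ fixed, then (4) holds with the maximum taken over $p(u,x)$.

*Proof:* By data processing, (3) is at most $\min\{I(X;Y),I(X;U)\}$, with equality for $S=X$. The bound on $\alpha$ does not involve $S$. For the last statement, the proofs below apply with $\mathcal R$ replaced by its compact union over $p(u|x)$. ■

*Remark 3.2:* A constant $S$ gives $G=L=0$, and hence the rates of [1] and [2]. Suppose that the channel and the perturbation each have an output letter reachable from every input. Then (5) is strictly larger than $\max_{p(x)}I(U;Y)$ unless $C=0$.

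To see this, note that $I(X;Y)-I(U;Y)=I(X;Y|U)$. If $u_0$ is reachable from every input, then $p(x|u_0)$ has the same support as $p(x)$. So $I(X;Y|U)=0$ forces $p(y|x)$ to be the same for all $x$ in that support, that is, $I(X;Y)=0$. The same argument applies with $U$ and $Y$ interchanged. Thus $I(U;Y)<\min\{I(X;U),I(X;Y)\}$ whenever the minimum is positive.

*Remark 3.3:* The additional rate is paid for in equivocation but not in distortion. This agrees with the observation of Schieler and Cuff [16], in secure source coding, that an arbitrarily small rate of uncertainty can force maximal distortion.

### A. Achievability

*Theorem 3.2:* (Achievability) For every $p(s,x)$ and $\delta>0$, there are codes with independent codewords and
$$M_n=\big\lceil2^{n(I(U;Y)+G-3\delta)}\big\rceil$$
such that $P_e^{(n)}\to0$, $\liminf\Delta_n\ge H(X|U)-L-\delta$ and $\liminf\alpha_n\ge\alpha(X|U)$.

*Proof:* We construct the codeword law at random and then fix a good realization.

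**Encoding:** Let $B=\lceil2^{n(\rho+\delta)}\rceil$. Draw centres $\mathcal C_S=(\mathbf S(1),\dots,\mathbf S(B))$ with i.i.d. entries of law $p(s)$. Given $\mathcal C_S$, define
$$P(\mathbf x)=\frac1B\sum_{b=1}^Bp(\mathbf x|\mathbf S(b)),\qquad P(\mathbf x,\mathbf u,\mathbf y)=P(\mathbf x)\,p(\mathbf u|\mathbf x)\,p(\mathbf y|\mathbf x).$$
Put $\gamma=2^{n(I(U;Y)+G-2\delta)}$. Let $\beta(\mathcal C_S)$ be the probability under $P$ that at least one of the following inequalities fails:
$$P(\mathbf U,\mathbf Y)>\gamma P(\mathbf U)P(\mathbf Y),\tag{6}$$
$$-\log P(\mathbf X|\mathbf U)>n\big(H(X|U)-L-\delta\big).\tag{7}$$
Also let
$$\eta(\mathcal C_S)=\frac1n\sum_{i=1}^n\sum_{x_i,\mathbf u}\big|P(x_i,\mathbf u)-p(x_i,\mathbf u)\big|.$$

*Lemma 3.1:* $\kappa_n\triangleq E[\beta(\mathcal C_S)+\eta(\mathcal C_S)]\to0$.

*Proof:* See Appendix I. ■

Fix centres with $\beta+\eta\le\kappa_n$, so that $P$ is now a fixed public law. Draw the $M_n$ rows of $\mathcal C_X$ independently from $P(\mathbf x)$.

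**Decoding:** Output $m$ if it is the only index with $P(\mathbf U(m),\mathbf Y)>\gamma P(\mathbf U(m))P(\mathbf Y)$. Otherwise output $0$.

**Analysis of the Probability of Error:** By (6), the transmitted index fails the test with probability at most $\kappa_n$. Given $W$, any other row $\mathbf U(m)$ is independent of $\mathbf Y$. It therefore passes with probability at most $\sum_{\mathbf u,\mathbf y}P(\mathbf u,\mathbf y)/\gamma=1/\gamma$. Hence
$$P_e^{(n)}\le\kappa_n+\frac{M_n-1}{\gamma}\le\kappa_n+2^{-n\delta}.$$

**Analysis of Privacy:** The rows are independent and $-\log P(\mathbf X|\mathbf U)\ge0$, so (7) gives
$$\Delta_n=\tfrac1nE[-\log P(\mathbf X|\mathbf U)]\ge(1-\kappa_n)\big(H(X|U)-L-\delta\big).$$
Under the product law $p$, every estimator of $X_i$ from $\mathbf U$ has expected distortion at least $\alpha(X|U)$. Replacing $p$ by $P$ changes this expectation by at most $d_{\max}\sum_{x_i,\mathbf u}|P(x_i,\mathbf u)-p(x_i,\mathbf u)|$. Averaging over $i$ gives $\alpha_n\ge\alpha(X|U)-d_{\max}\kappa_n$. ■

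Letting $\delta\to0$ shows that $\mathcal R$ is contained in the operational region.

### B. Converse

*Theorem 3.3:* (Converse) Every achievable triple belongs to $\mathcal R$.

*Proof:* When codewords are dependent, every row of $\mathcal C_U$ may carry information about the transmitted one. We therefore work with whole arrays. Let $\mathcal C_Y$, with rows $\mathbf Y(1),\dots,\mathbf Y(M)$, be obtained by passing every entry of $\mathcal C_X$ through $p(y|x)$ with fresh noise. The proof has three steps.

Step 1: We bound the rate by the mutual information between the two noisy arrays.

*Lemma 3.2:* Every exchangeable $(M,n)$ code satisfies
$$(1-P_e^{(n)})\log M-3\le\tfrac1MI(\mathcal C_U;\mathcal C_Y).\tag{8}$$

*Proof:* See Appendix II. ■

Step 2: We pass to single letters. List the $N=nM$ entries of the arrays as $X^N,U^N,Y^N$, and put $r=I(U^N;Y^N)/N$. Let $K$ be uniform on $\{1,\dots,N\}$ and independent of the arrays. Define
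$$S=\big(K,(U_l,Y_l)_{l\ne K}\big),\qquad (X,U,Y)=(X_K,U_K,Y_K).$$
Given $X_k$, the pair $(U_k,Y_k)$ has law $p(u|x)p(y|x)$ and is independent of all other outputs. Hence $(S,X,U,Y)$ has the form required in Definition 3.2. Now
$$\begin{aligned}Nr&=H(Y^N)-\sum_kH(Y_k|U^N,Y^{k-1})\\&\le NH(Y)-\sum_kH\big(Y_k\,\big|\,U^N,(Y_l)_{l\ne k}\big)\\&=NI(U,S;Y),\end{aligned}$$
where the inequality uses subadditivity and concavity of entropy for the first term, and extra conditioning for the second. The definition of $S$ is symmetric in the two outputs, so $r\le I(Y,S;U)$ holds with the same $S$. By (3),
$$r\le I(U;Y)+G.\tag{9}$$

Next, we have
$$\begin{aligned}N(r+\Delta_n)&=I(X^N;Y^N)+H(X^N|U^N,Y^N)&&(10)\\&\le N\big[I(X;Y)+H(X|U,Y,S)\big]&&(11)\\&=N\big[I(U;Y)+H(X|U)-(L-G)\big].&&(12)\end{aligned}$$
Here (10) follows from the Markov chain $U^N\leftrightarrow X^N\leftrightarrow Y^N$, which gives $I(X^N;Y^N)=I(U^N;Y^N)+I(X^N;Y^N|U^N)$. Inequality (11) follows from $H(Y^N)\le NH(Y)$, from $H(Y^N|X^N)=NH(Y|X)$, and from $H(X^N|U^N,Y^N)\le\sum_kH(X_k|U^N,Y^N)$. Equality (12) follows from the single-letter version of (10) and from $I(S;X|U,Y)=L-G$.

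Subadditivity, and the use of one single-letter estimator at every entry, give respectively
$$\Delta_n\le H(X|U),\qquad\alpha_n\le\alpha(X|U).\tag{13}$$

Step 3: We show that $(r,\Delta_n,\alpha_n)\in\mathcal R$. If $\Delta_n\le H(X|U)-L$, this follows from (9) and (13). Otherwise, by (13), we have $\Delta_n=H(X|U)-\theta L$ for some $\theta\in[0,1)$.

Let $S'$ equal $S$ with probability $\theta$ and an erasure symbol otherwise, the choice being independent of everything else. Every mutual information in (1) is then multiplied by $\theta$, so $S'$ has gain $\theta G$ and loss $\theta L$. By (12) and $L\ge G$,
$$r\le I(U;Y)+\theta L-(L-G)\le I(U;Y)+\theta G.$$
Thus (2) holds with $S'$.

Finally, (8) gives $\liminf_n r\ge R$ along any sequence of codes achieving $(R,\Delta,\alpha)$. The region $\mathcal R$ is compact, and it contains every nonnegative triple dominated by one of its points. Hence $(R,\Delta,\alpha)\in\mathcal R$. ■

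Theorems 3.2 and 3.3 together prove Theorem 3.1.

### C. Binary Symmetric Case

Let all alphabets be $\{0,1\}$ and let $d$ be the Hamming distortion. Let the channel and the perturbation be binary symmetric, with crossover probabilities $p_1,p_2\in[0,1/2]$ respectively. Put $a=\min\{p_1,p_2\}$, and let $J(t)$ be the value of $H(U,Y)$ when $X$ is Bernoulli$(t)$. For $t\in[0,1/2]$, define
$$R(t)=1+H(a*t)-J(t),\qquad\Delta(t)=H(p_2)+H(t)-H(a*t).$$

*Theorem 3.4:* In the binary symmetric case, a nonnegative triple belongs to $\mathcal R$ if and only if $\alpha\le p_2$ and $(R,\Delta)$ is dominated by a point of the convex hull of $\{(R(t),\Delta(t)):0\le t\le1/2\}$. In particular, for every $\alpha\le p_2$,
$$C(\alpha)=C=1-H(\max\{p_1,p_2\}).\tag{14}$$

*Proof:* Fix $p(s,x)$. Let $V$ be whichever of $U,Y$ has crossover probability $a$, and let $V'$ be the other. The channel to $V'$ is a stochastically degraded version of the channel to $V$, so $\rho=I(S;V)$. Put $T=\min_xp(x|S)$. Since $J(t)=J(1-t)$,
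$$I(U;Y)+G=H(V')-H(V'|V,S)\le1-E[J(T)-H(a*T)]=E\,R(T).\tag{15}$$

Since $L=I(S;X|V)$, we have $H(X|U)-L=H(X|U)-H(X|V)+H(X|V,S)$, where
$$H(X|U)-H(X|V)=H(p_2)-H(a)+H(V)-H(U),$$
$$H(X|V,S)=E[H(T)+H(a)-H(a*T)].$$
As $a\le p_2\le1/2$, we have $H(V)\le H(U)$. Therefore
$$H(X|U)-L\le E\,\Delta(T).\tag{16}$$
The estimator $\pi(u)=u$ shows that $\alpha(X|U)\le p_2$.

Conversely, take any finitely supported $T\in[0,1/2]$ and an independent fair bit $F$. Let $S=(T,F)$, and let $X$ differ from $F$ with conditional probability $T$. Then $X$ is uniform, so (15) and (16) are equalities and $\alpha(X|U)=p_2$. Finally, (14) follows from (4), since the uniform input maximizes both mutual informations. ■

*Remark 3.4:* The endpoint $t=1/2$ gives the i.i.d. capacity $1-H(p_1*p_2)$ of [1], and $t=0$ gives (14). If $p_2\le p_1$, then (14) is the Shannon capacity of the channel. In that range, the gap found in [1] is entirely due to the i.i.d. restriction. If $p_1=p_2=1/2-\epsilon$, the ratio of (14) to the i.i.d. capacity is asymptotic to $1/(4\epsilon^2)$ as $\epsilon\to0$.

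*Remark 3.5:* Keep the binary symmetric channel, but let the perturbation be designed as in [2], with $|\mathcal U|\ge3$ and $\alpha\le1/2$. The secure capacity is then
$$(1-2\alpha)\big(1-H(p_1)\big)\ \text{ for i.i.d. codes},\qquad\min\{1-2\alpha,\ 1-H(p_1)\}\ \text{ for exchangeable codes}.$$
Indeed, the constraint reads $E\,T'\ge\alpha$, where $T'=\min_xp(x|U)$. By concavity on $[0,1/2]$,
$$H(X|U)=E\,H(T')\ge2\alpha,\qquad H(Y|U)=E\,H(p_1*T')\ge H(p_1)+2\alpha\big(1-H(p_1)\big).$$
Together with $I(X;Y)\le1-H(p_1)$, these give both upper bounds. A uniform input, erased by the perturbation with probability $2\alpha$, attains both.

*Numerical Results:* For $p_1=p_2=0.1$, the following points are achievable, all with $\alpha=0.1$.

| $t$ | Rate $R(t)$ | Equivocation $\Delta(t)$ |
|---|---|---|
| $1/2$ (i.i.d.) | 0.320 | 0.469 |
| $0.01$ | 0.509 | 0.056 |
| $0$ | 0.531 | 0 |

At the middle equivocation, time sharing between the endpoints gives a rate of only 0.506. Noisy auxiliary variables are therefore needed even in this example.

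## IV. Extensions

### A. Arbitrary Memory and the Strong Converse

In this subsection, the channel and the perturbation are arbitrary kernels $p_n(\mathbf y|\mathbf x)$ and $p_n(\mathbf u|\mathbf x)$. The perturbation acts independently on different rows, and there is no privacy constraint.

For an input law $P_n$, let $\imath(\mathbf x;\mathbf y)=\log[p_n(\mathbf y|\mathbf x)/P_n(\mathbf y)]$. For a sequence $\{P_n\}$, let $\underline I_Y$ be the supremum of those $t$ for which $\Pr(\imath(\mathbf X;\mathbf Y)\le nt)\to0$. Define $\imath(\mathbf x;\mathbf u)$ and $\underline I_U$ in the same way.

*Theorem 4.1:* In this setting, the capacity of exchangeable codes is $\sup_{\{P_n\}}\min\{\underline I_U,\underline I_Y\}$, and independent codewords attain it. In the memoryless case, every sequence of exchangeable codes with $\liminf\frac1n\log M_n>C$ has $P_e^{(n)}\to1$.

The proof rests on two finite-length bounds.

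*Lemma 4.1:*

(i) For every $P_n$ and $M$, some $(M,n)$ code with independent codewords satisfies
$$P_e^{(n)}\le\Pr\big(\min\{\imath(\mathbf X;\mathbf Y),\imath(\mathbf X;\mathbf U)\}\le\log(n^2M)\big)+3/n,\tag{17}$$
where $\mathbf X\sim P_n$.

(ii) For every exchangeable $(M,n)$ code, all p.m.f.s $q_Y$ on $\mathcal Y^n$ and $q_U$ on $\mathcal U^n$, and all $\gamma>0$,
$$1-P_e^{(n)}\le\Pr\big(p_n(\mathbf Y|\mathbf X)>\gamma q_Y(\mathbf Y),\ p_n(\mathbf U|\mathbf X)>\gamma q_U(\mathbf U)\big)+\frac\gamma M+3\sqrt{\frac\gamma M},\tag{18}$$
where $\mathbf X=\mathbf X(W)$ and $\mathbf U=\mathbf U(W)$.

*Proof:* See Appendix III. ■

*Proof of Theorem 4.1:* For $0<R<\min\{\underline I_U,\underline I_Y\}$ and $M=\lceil2^{nR}\rceil$, the right side of (17) tends to zero. For the converse, apply (18) with $\gamma=M_n/n$ and with $q_Y,q_U$ equal to the true output laws. If $P_e^{(n)}\to0$, both information densities exceed $\log(M_n/n)$ with probability tending to one. Hence $\min\{\underline I_U,\underline I_Y\}\ge\liminf\frac1n\log M_n$ for the laws of $\mathbf X(W)$.

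Now consider the memoryless case. For an input type $\tau$, let $p_\tau$ denote the induced single-letter output laws. Take $q_Y$ and $q_U$ to be the averages of the corresponding product laws over the at most $(n+1)^{|\mathcal X|}$ types.

Condition on a codeword $\mathbf x$ of type $\tau$. By (5), one of the two mutual informations under $\tau$ is at most $C$. Suppose that it is $I(X;Y)$, the other case being the same. Then
$$\log\frac{p(\mathbf Y|\mathbf x)}{q_Y(\mathbf Y)}\le\sum_{i=1}^n\log\frac{p(Y_i|x_i)}{p_\tau(Y_i)}+|\mathcal X|\log(n+1).$$
The summands are independent, and their sum has mean at most $nC$. Each is $O(\log n)$ in absolute value, uniformly in $\mathbf x$, because $p(y|x_i)/n\le p_\tau(y)\le1$. By Chebyshev's inequality, the probability in (18), with $\gamma=M_n/n$, is $O((\log n)^2/n)$. Hence $P_e^{(n)}\to1$. ■

### B. Unrestricted Codebook Laws

We return to the memoryless model and allow $\mathcal C_X$ to have any law. Only the equivocation constraint now prevents the codebook from being made public.

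*Theorem 4.2:* If exchangeability is dropped from Definition 3.1 and $\alpha=0$, the operational region consists of the nonnegative pairs satisfying, for some $p(s,x)$,
$$R\le I(U,S;Y),\qquad\Delta\le H(X|U,S).\tag{19}$$

*Proof:* Draw an $M\times n$ array with i.i.d. entries of law $p(s)$, and generate $\mathcal C_X$ from it through $p(x|s)$. Apply the threshold decoder of Section III-A to the rows $(\mathbf S(m),\mathbf U(m))$, using the product law and $\gamma=2^{n(I(U,S;Y)-\delta)}$. By the law of large numbers and the same union bound, the error averaged over the array tends to zero for $M=\lceil2^{n(I(U,S;Y)-2\delta)}\rceil$.

For a fixed array, $\Delta_n$ is the average of $H(X|U,S=s)$ over its entries $s$. This average converges in probability to $H(X|U,S)$. We may therefore fix public arrays for which the error vanishes and the equivocation converges to $H(X|U,S)$.

For the converse, use the notation of Section III-B with $S=(K,(U_l)_{l\ne K},Y^{K-1})$. By Fano's inequality,
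$$\begin{aligned}(1-P_e^{(n)})\log M-1&\le H(\mathbf Y)-H(\mathbf Y|W,\mathcal C_U)\\&\le nH(Y)-\tfrac1MH(Y^N|U^N)\\&=nI(U,S;Y),\end{aligned}$$
where the second line uses $\sum_mH(\mathbf Y(m)|\mathcal C_U)\ge H(\mathcal C_Y|\mathcal C_U)$. Given $X^{k-1}$, the vector $Y^{k-1}$ is independent of $(X_k,U^N)$. Hence
$$N\Delta_n=\sum_kH(X_k|U^N,X^{k-1},Y^{k-1})\le NH(X|U,S).$$
The region (19) is compact as in Remark 3.1, which completes the proof. ■

*Remark 4.1:* The bounds (19) are the first two bounds of (2), with $\rho$ replaced by $I(S;U)$. Hence exchangeability costs neither rate nor equivocation when $I(S;U)\ge I(S;Y)$ for all $p(s,x)$. This holds in the binary symmetric case with $p_2\le p_1$.

## V. Conclusion

We characterized the trade-off among rate, equivocation and estimation distortion for exchangeable asymmetric codebooks, over all discrete memoryless channels and perturbations. The i.i.d. rates of [1] and [2] correspond to a constant auxiliary variable, and the capacity corresponds to $S=X$. As in those works, the codeword law is a design parameter, so the gains do not apply to content whose i.i.d. law is imposed by nature. We have not treated privacy constraints for channels with memory, or perturbations that act jointly on several codewords.

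## Appendix I
## Proof of Lemma 3.1

A sample from $P$ is generated by first choosing a centre uniformly. By symmetry, we may take this centre to be $\mathbf S(1)$. Then $(\mathbf S(1),\mathbf X,\mathbf U,\mathbf Y)$ has the product law $p$ and is independent of the other centres. Below, $o(n)$ denotes a term whose ratio to $n$ tends to zero in probability.

For $\mathbf Z\in\{\mathbf X,\mathbf U,\mathbf Y\}$, write
$$P(\mathbf Z)=\frac1Bp(\mathbf Z|\mathbf S(1))+\frac1B\sum_{b\ge2}p(\mathbf Z|\mathbf S(b)).$$
Given $\mathbf Z$, the second term has mean at most $p(\mathbf Z)$. By Markov's inequality, it is at most $np(\mathbf Z)$ with probability at least $1-1/n$. The law of large numbers now gives
$$-\log P(\mathbf Z)\ge n\min\{\rho+H(Z|S),H(Z)\}-o(n).\tag{I-1}$$
By (1), the minimum equals $H(U)$, $H(Y)$ and $H(X)-L$ for $Z=U$, $Y$ and $X$, respectively.

Keeping only the first centre gives $P(\mathbf U,\mathbf Y)\ge p(\mathbf U,\mathbf Y|\mathbf S(1))/B$. With (I-1), this yields
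$$\begin{aligned}\log\frac{P(\mathbf U,\mathbf Y)}{P(\mathbf U)P(\mathbf Y)}&\ge n\big(H(U)+H(Y)-H(U,Y|S)-\rho-\delta\big)-o(n)\\&=n\big(I(U;Y)+G-\delta\big)-o(n).\end{aligned}$$
Thus (6) holds with probability tending to one.

Next, $E[p(\mathbf U)/P(\mathbf U)\mid\mathcal C_S]\le1$ when $\mathbf U$ is drawn from $P$. So $P(\mathbf U)\ge p(\mathbf U)/n$ with probability at least $1-1/n$. Using (I-1) again,
$$\begin{aligned}-\log P(\mathbf X|\mathbf U)&=-\log P(\mathbf X)-\log p(\mathbf U|\mathbf X)+\log P(\mathbf U)\\&\ge n\big(H(X)-L+H(U|X)-H(U)\big)-o(n)\\&=n\big(H(X|U)-L\big)-o(n).\end{aligned}$$
Thus (7) also holds with probability tending to one, and $E\beta\to0$.

For $\eta$, fix $i$ and write $z=(x_i,\mathbf u)$. Put $\lambda=2^{n(\rho+\delta/2)}$. Split $p(z|\mathbf s)=f_1(z,\mathbf s)+f_2(z,\mathbf s)$, where $f_1=p(z|\mathbf s)$ if $p(z|\mathbf s)\le\lambda p(z)$, and $f_1=0$ otherwise.

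We have $Ef_1(z,\mathbf S)^2\le\lambda p(z)^2$. So the average of $f_1$ over the $B$ independent centres has mean absolute deviation at most $p(z)\sqrt{\lambda/B}$. The corresponding deviation for $f_2$ is at most $2Ef_2(z,\mathbf S)$. Summing over $z$,
$$E\sum_z|P(z)-p(z)|\le2^{-n\delta/4}+2\Pr\Big(\log\frac{p(X_i|S_i)}{p(X_i)}+\sum_{l\ne i}\log\frac{p(U_l|S_l)}{p(U_l)}>n(\rho+\delta/2)\Big),$$
where the probability is under the product law. It does not depend on $i$, and it tends to zero because $I(S;U)\le\rho$. Hence $E\eta\to0$. □

## Appendix II
## Proof of Lemma 3.2

Let $\Pi$ be a uniform permutation of $\{1,\dots,M\}$, independent of the arrays. Let $\tilde{\mathcal C}_Y$ have $j$-th row $\mathbf Y(\Pi(j))$. For each $j$, the triple $(\Pi(j),\mathcal C_U,\mathbf Y(\Pi(j)))$ has the law of $(W,\mathcal C_U,\mathbf Y)$. Applying Fano's inequality to each $\Pi(j)$ gives
$$H(\Pi|\mathcal C_U,\tilde{\mathcal C}_Y)\le M\big(1+P_e^{(n)}\log M\big).$$
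Since $\Pi$ is independent of $\mathcal C_U$,
$$\begin{aligned}\log M!-M\big(1+P_e^{(n)}\log M\big)&\le I(\Pi;\tilde{\mathcal C}_Y|\mathcal C_U)\\&\le H(\tilde{\mathcal C}_Y)-H(\tilde{\mathcal C}_Y|\mathcal C_U,\Pi)\\&=H(\mathcal C_Y)-H(\mathcal C_Y|\mathcal C_U).\end{aligned}$$
In the last line, $\tilde{\mathcal C}_Y$ has the law of $\mathcal C_Y$ by exchangeability, and the two arrays determine each other given $\Pi$. The lemma follows from $\log M!\ge M\log M-M\log e$ and $1+\log e<3$. □

## Appendix III
## Proof of Lemma 4.1

(i) Draw a list of $B=nM$ words independently from $P_n$. Let row $m$ be the word with index $b_m$, where $b_1,\dots,b_M$ are independent and uniform.

Let $\phi(\mathbf y)$ be the index of the only list word whose information density with $\mathbf y$ exceeds $\log(n^2M)$. Put $\phi(\mathbf y)=0$ if there is no such unique index. Define $\psi(\mathbf u)$ in the same way. The decoder outputs $m$ if it is the only message with $\psi(\mathbf U(m))=\phi(\mathbf Y)\ne0$.

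A word independent of an output exceeds the threshold with probability at most $1/(n^2M)$. Hence $\phi(\mathbf Y)=\psi(\mathbf U(W))=b_W$, except with probability at most the first term of (17) plus $2/n$. For $m\ne W$, the index $b_W$ is uniform and independent of $\psi(\mathbf U(m))$. So the probability that some other row is mapped to $b_W$ is at most $M/B=1/n$. Thus (17) holds on average over lists, and therefore for some fixed list.

(ii) The probability of decoding correctly while $p_n(\mathbf Y|\mathbf X)\le\gamma q_Y(\mathbf Y)$ is at most
$$\frac1ME\sum_{m=1}^M\sum_{\mathbf y}\gamma q_Y(\mathbf y)\,1\{g(\mathbf y,\mathcal C_U)=m\}\le\frac\gamma M.\tag{III-1}$$
It remains to bound the probability $\mu$ of decoding correctly while $p_n(\mathbf U|\mathbf X)\le\gamma q_U(\mathbf U)$.

Draw words $(\mathbf X_1,\dots,\mathbf X_M)$ with the law of $\mathcal C_X$. Pass each through both kernels independently to obtain $\mathbf U_j$ and $\mathbf Y_j$. Place $\mathbf X_j$ and $\mathbf U_j$ in row $\Pi(j)$ of the codebooks, where $\Pi$ is an independent uniform permutation. By exchangeability, $(\Pi(j),\mathcal C_X,\mathcal C_U,\mathbf Y_j)$ has the law of $(W,\mathcal C_X,\mathcal C_U,\mathbf Y)$ for each $j$. Therefore $\mu=E|\mathcal Z|/M$, where
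$$\mathcal Z=\big\{j:\ g(\mathbf Y_j,\mathcal C_U)=\Pi(j),\ \ p_n(\mathbf U_j|\mathbf X_j)\le\gamma q_U(\mathbf U_j)\big\}.$$

Condition on all the $\mathbf X_j$ and $\mathbf Y_j$, and fix a set $\mathcal A$ of $k$ indices. Let $\Pr'$ be the law under which the $\mathbf U_j$ with $j\in\mathcal A$ are instead drawn independently from $q_U$. Changing measure gives
$$\Pr(\mathcal A\subseteq\mathcal Z)\le\gamma^k\,{\Pr}'\big(g(\mathbf Y_j,\mathcal C_U)=\Pi(j)\text{ for all }j\in\mathcal A\big).$$
Under $\Pr'$, condition further on the restriction of $\Pi$ to the complement of $\mathcal A$. The restriction of $\Pi$ to $\mathcal A$ is then uniform over $k!$ bijections and independent of $\mathcal C_U$. The decoder's outputs agree with at most one of these bijections. Hence $\Pr(\mathcal A\subseteq\mathcal Z)\le\gamma^k/k!$.

Summing over all $\mathcal A$,
$$E\,2^{|\mathcal Z|}\le\sum_{k=0}^M\binom Mk\frac{\gamma^k}{k!}\le\sum_{k\ge0}\frac{(M\gamma)^k}{(k!)^2}\le\Big(\sum_{k\ge0}\frac{(M\gamma)^{k/2}}{k!}\Big)^2=e^{2\sqrt{M\gamma}}.$$
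By Jensen's inequality, $E|\mathcal Z|\le2\sqrt{M\gamma}\,\log e\le3\sqrt{M\gamma}$. So $\mu\le3\sqrt{\gamma/M}$, which together with (III-1) gives (18). □

## References

[1] Y. Altuğ, M. K. Mıhçak, O. Özyeşil and V. Monga, "Reliable communications with asymmetric codebooks: An information theoretic analysis of robust signal hashing," arXiv:0809.1910, 2008.

[2] S. Tunç, Y. Altuğ, S. S. Kozat and M. K. Mıhçak, "Information theoretic analysis of the fundamental limits of content identification," arXiv:1810.03255, 2018.

[3] F. Willems, T. Kalker, J. Goseling and J.-P. Linnartz, "On the capacity of a biometrical identification system," in *Proc. IEEE ISIT*, 2003.

[4] E. Tuncel, "Capacity/storage tradeoff in high-dimensional identification systems," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] L. Zhou, V. Y. F. Tan, L. Yu and M. Motani, "Exponential strong converse for content identification with lossy recovery," arXiv:1702.06649, 2017.

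[6] V. Yachongka and H. Yagi, "Identification, secrecy, template, and privacy-leakage of biometric identification system under noisy enrollment," arXiv:1902.01663, 2019.

[7] N. Merhav, "Universal decoding using a noisy codebook," arXiv:1609.00549, 2016.

[8] F. Farhadzadeh, F. M. J. Willems and S. Voloshynovskiy, "Information theoretical analysis of identification based on active content fingerprinting," arXiv:1411.4836, 2014.

[9] A. Tandon, V. Y. F. Tan and L. R. Varshney, "Error exponent bounds for the bee-identification problem," arXiv:1905.07868, 2019.

[10] F. Shirani, S. Garg and E. Erkip, "A concentration of measure approach to database de-anonymization," in *Proc. IEEE ISIT*, 2019.

[11] D. Blackwell, L. Breiman and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.*, vol. 30, 1959.

[12] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

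[13] S. Verdú and T. Weissman, "The information lost in erasures," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[14] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[16] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
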